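# Exact and Accelerated Decentralized Composite Optimization over Time-Varying Directed Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study convex consensus optimization in which every agent has its own smooth term and its own nonsmooth term, and the links are one-way and change from round to round. We propose PG-CAST, a single-loop algorithm that uses one gradient, one proximal map, and one broadcast per iteration. With fixed step sizes it converges to an exact solution, without strong convexity or bounded subgradients. The squared optimality residual of its last iterate is $o(1/k)$, and it converges linearly on piecewise linear-quadratic problems. An anchored variant has last-iterate rate $O(1/k^2)$. On networks with mixing time $\tau$, a fixed number of broadcasts per iteration gives $O(\tau^2/k^2)$ after $k$ rounds.**

**We also determine the cost of tolerating directed links. Consider any linear method with preassigned coefficients and unlimited memory. If it merely stays bounded on all directed networks with mixing time $\tau$, then for large $k$ its worst-case squared residual is $\Omega(\tau^2/k^2)$, even on the complete graph. Without knowledge of the network, such methods can approach the rate $1/k^2$ but cannot attain it, already with three agents. Undirected networks impose no such restriction.**

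***Index Terms*—Decentralized optimization, composite objective, directed network, time-varying network, acceleration, lower bound**

## I. Introduction

A group of $n$ agents seeks a solution of

$$\min_{x\in\mathbb R^p}\ \frac1n\sum_{i=1}^n f_i(x),\qquad f_i=s_i+r_i. \tag{1}$$

Both terms are convex and known only to agent $i$, which can evaluate the gradient of $s_i$ and the proximal map of $r_i$. Communication takes place in synchronous rounds. An agent need not hear from the agents that hear it, and the links may differ in every round.

The terms $r_i$ may all be different. This happens in the geometric median problem and whenever agents have private constraints. For static undirected networks, Shi, Ling, Wu, and Yin [1] solved (1) exactly with a fixed step size by PG-EXTRA, and asked whether its rate could be raised to $O(1/k^2)$. We obtain both exactness and this rate on time-varying directed networks, and identify what must be known about the network to do so.

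### A. Background and Prior Art

On static undirected networks, the step size of PG-EXTRA can be made independent of the network [2]. Pu, Tam, and Timms [3] recently accelerated the method to a last-iterate squared residual of $o(1/k^2)$. These analyses iterate one fixed operator in a metric built from a symmetric mixing matrix. With different nonsmooth terms, worst-case linear convergence is impossible even under strong convexity [4].

On directed or time-varying networks, the available methods need further concessions. Subgradient-push [5] uses diminishing steps and bounded subgradients. Gradient tracking uses fixed steps but covers smooth objectives [6] or a nonsmooth term shared by all agents [7]. PG-ExtraPush [8] and the dual ascent method of [9] allow private nonsmooth terms under assumptions of strong convexity type. Primal-dual methods such as [10] handle private constraints through an ever-growing number of consensus rounds per iteration.

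The closest complexity result is that of Kovalev et al. [11]. Using error feedback, they reach objective error $\varepsilon$ in an optimal $O(1/\varepsilon)$ number of rounds on time-varying networks. They require balanced weights and Lipschitz objectives, which excludes private constraints, and they take $O(1/\varepsilon^2)$ subgradient steps. To our knowledge, no earlier single-loop, fixed-step method solves (1) on time-varying directed networks in the generality of [1].

We build on Davis–Yin splitting [12], push-sum [13], higher-order dynamic consensus [14], the analysis of Halpern's iteration [15], [16], and perturbed-iterate analysis [17]. The new step is to arrange that network errors only displace the point at which the splitting operator is evaluated. We then bound that displacement by the quantity the iteration dissipates. Our lower bound treats iterates as polynomials, as in [18], but needs an inequality in two complex variables.

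### B. Paper Organization and Contributions

Section II develops PG-CAST (proximal gradient with cascaded tracking). Section III proves exact convergence with fixed steps (Theorem 1), the accelerated last-iterate rate (Theorem 2), and the resulting communication complexity (Corollary 1).

Section IV shows that, among linear methods, stability on slowly mixing directed networks forces a proportional slowdown on the complete graph (Theorem 3). It also identifies the rates such methods can attain without network information (Corollary 2).

### C. Notation

Bold letters denote $n\times p$ matrices whose $i$th row belongs to agent $i$. Put $\mathbf s(\mathbf x)=\sum_i s_i(x_{(i)})$, and define $\mathbf r$ and $\mathbf f$ likewise. The map $\operatorname{prox}_{\alpha\mathbf r}(\mathbf z)$ returns the minimizer of $\mathbf r(\mathbf x)+\|\mathbf x-\mathbf z\|^2/(2\alpha)$ and acts row by row. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\Pi=\frac1n\mathbf 1\mathbf 1^{\rm T}$.

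Sequences are extended to negative indices by their value at $0$. We set $\Delta\mathbf x^k=\mathbf x^k-\mathbf x^{k-1}$.

## II. Algorithm Development

### A. Proposed Algorithm: PG-CAST

Fix $\alpha>0$. To each $\mathbf z$ associate

$$\mathbf x=\operatorname{prox}_{\alpha\mathbf r}(\mathbf z),\quad G=\alpha\nabla\mathbf s(\mathbf x),\quad \mathbf a=2\mathbf x-\mathbf z-G,\quad S(\mathbf z)=\mathbf x-\Pi\mathbf a. \tag{2}$$

Then $\mathbf g=(\mathbf x-\mathbf a)/\alpha$ lies in $\nabla\mathbf s(\mathbf x)+\partial\mathbf r(\mathbf x)$, and

$$S(\mathbf z)=(I-\Pi)\mathbf x+\alpha\Pi\mathbf g,\qquad \|S(\mathbf z)\|^2=\|(I-\Pi)\mathbf x\|^2+\alpha^2\|\Pi\mathbf g\|^2. \tag{3}$$

Thus $\|S\|^2$ adds the squared consensus and first-order optimality residuals. These are the quantities measured in [1], written without a mixing matrix.

The Davis–Yin step $\mathbf z\leftarrow\mathbf z-\gamma S(\mathbf z)$ is local except for the average $\Pi\mathbf a$. Replacing this average by ordinary tracking can be unstable for every choice of step sizes (Remark 2). We instead track the *running sum* of the averages, and feed the network only *second differences* of $\mathbf a$. Let $A_k$ be the weight matrix of round $k$.

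**Algorithm 1: PG-CAST**

Choose $\alpha,\gamma>0$, factors $\beta_k\in(0,1]$, and any $\mathbf z^0$.

1. Compute $\mathbf a^0$ by (2). Set $\mathbf v^0=\mathbf a^0$, $\mathbf u^0=\mathbf y^0=\mathbf m^0=0$, and $w^0=\mathbf 1\in\mathbb R^n$.
2. For $k=0,1,\ldots$, compute $\mathbf x^k,\mathbf a^k$ from $\mathbf z^k$ by (2), and set

$$\begin{aligned}
\mathbf u^{k+1}&=A_k(\mathbf u^k+\Delta^2\mathbf a^k), & w^{k+1}&=A_kw^k,\\
\mathbf v^{k+1}&=A_k\mathbf v^k+\mathbf u^{k+1}, & \mathbf m^{k+1}&=\beta_k(\mathbf m^k+\mathbf x^k),\\
\mathbf y^{k+1}&=\beta_k(A_k\mathbf y^k+\mathbf v^{k+1}), & \mathbf z^{k+1}&=\mathbf z^0+\gamma\big(\operatorname{diag}(w^{k+1})^{-1}\mathbf y^{k+1}-\mathbf m^{k+1}\big).
\end{aligned}\tag{4}$$

Each agent broadcasts three vectors and a scalar once per iteration. The running sums $\mathbf y^k$ and $\mathbf m^k$ can grow linearly in $k$.

Write $\Phi_{k,j}=A_{k-1}\cdots A_j$, with $\Phi_{k,k}=I$.

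**Assumption 1 (Network).** *Each $A_k$ is nonnegative and column stochastic with positive diagonal. For $i\ne j$, its $(i,j)$ entry vanishes unless $j$ sends to $i$ in round $k$. For $k>j$, the matrices $E_{k,j}=\operatorname{diag}(w^k)^{-1}\Phi_{k,j}-\Pi$ satisfy $\|E_{k,j}\|_2\le\epsilon_{k-j}$, where*

$$\kappa=\max\Big\{1,\sum_{l\ge1}(l+1)^3\epsilon_l\Big\}<\infty.$$

This covers the standard push-sum model. Suppose each agent divides its weight equally among itself and its out-neighbors, and the links of any $B$ consecutive rounds form a strongly connected graph. By [5], the entries of $w^k$ stay bounded away from zero, and all columns of $\Phi_{k,j}$ lie within $O(\rho^{k-j})$ of a vector depending only on $k$, for some $\rho<1$. Since $w^k=\Phi_{k,0}\mathbf 1$, we may take $\epsilon_l=C\rho^l$ with $C\ge1$.

An integer $\tau$ is a *mixing time* if $\epsilon_{l\tau}\le2^{-l}$ for all $l\ge1$. In the model above, $\lceil\ln(2C)/(1-\rho)\rceil$ is one. For doubly stochastic weights, $\|A_k-\Pi\|_2\le1-1/\tau$ suffices.

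### B. Special Cases: Plain, Anchored, and Batched Iterations

*Plain* PG-CAST takes $\beta_k=1$, so all its coefficients are constant. *Anchored* PG-CAST takes $\beta_k=(k+1)/(k+2)$.

Either version can be *batched* by forwarding the messages for $T$ rounds between local computations. This is Algorithm 1 applied to products of $T$ consecutive weight matrices.

## III. Convergence Analysis

### A. Preliminaries

**Assumption 2 (Objectives).** *Each $r_i$ is proper, closed, and convex. Each $s_i$ is convex with an $L$-Lipschitz gradient.*

**Assumption 3 (Optimality conditions).** *Some $x^*$ satisfies $0\in\sum_i\big(\nabla s_i(x^*)+\partial r_i(x^*)\big)$.*

Assumption 3 is the condition used in Lemma 1 of [1]. It holds if (1) has a solution and the relative interiors of the domains of the $r_i$ intersect.

By (3), the set $\mathcal Z=S^{-1}(0)$ is nonempty, and for $\mathbf z\in\mathcal Z$ all rows of $\mathbf x$ equal one solution of (1). Throughout this section, Assumptions 1–3 hold and

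$$\alpha L\le2,\qquad \gamma\le\frac1{200\kappa}. \tag{5}$$

In particular, $\alpha$ is independent of the network and is arbitrary when $\mathbf s=0$. Set

$$S^k=S(\mathbf z^k),\qquad D^k=\|\Delta S^k\|+\|\Delta G^k\|,\qquad R=\operatorname{dist}(\mathbf z^0,\mathcal Z)+\|(I-\Pi)\mathbf a^0\|.$$

The inequality in the first lemma is a form of the Davis–Yin estimate [12].

**Lemma 1 (Structure of the residual).** *Let $\delta$ denote the difference between the quantities associated with two points. Then*

$$\langle\delta S,\delta\mathbf z\rangle\ge\max\Big\{\tfrac12\|\delta S\|^2,\ \tfrac1{10}(\|\delta S\|+\|\delta G\|)^2\Big\}. \tag{6}$$

*Hence $S$ is $2$-Lipschitz and $D^k\le5\|\Delta\mathbf z^k\|$. Moreover, with the orthogonal matrix $J=2\Pi-I$,*

$$\mathbf a=J(\mathbf z+G-2S). \tag{7}$$

*Proof:* We have $\mathbf z+G=\mathbf x+\alpha\mathbf g$. Together with (3), this gives

$$\langle\delta S,\delta\mathbf z\rangle=\|\delta S\|^2+\alpha\langle\delta\mathbf x,\delta\mathbf g\rangle-\langle\delta S,\delta G\rangle.$$

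Monotonicity of $\partial\mathbf r$ and cocoercivity of $\nabla\mathbf s$ give $\alpha\langle\delta\mathbf x,\delta\mathbf g\rangle\ge\frac12\|\delta G\|^2$. With $b=\|\delta S\|$ and $c=\|\delta G\|$, the right side is therefore at least

$$b^2+\tfrac12c^2-bc=\tfrac12b^2+\tfrac12(b-c)^2=\tfrac1{10}(b+c)^2+\tfrac1{10}(3b-2c)^2.$$

This proves (6), and the Lipschitz bounds follow by Cauchy–Schwarz. Finally, (3) gives $\mathbf z+G-2S=J(\mathbf x-\alpha\mathbf g)=J\mathbf a$, and $J^2=I$. ∎

Identity (7) lets us control second differences of $\mathbf a^k$ although the proximal map is not differentiable.

**Lemma 2 (Recursive relations).** *We have $\mathbf z^k=\tilde{\mathbf z}^k+\mathbf e^k$, where $\tilde{\mathbf z}^0=\mathbf z^0$,*

$$\tilde{\mathbf z}^{k+1}-\mathbf z^0=\beta_k(\tilde{\mathbf z}^k-\mathbf z^0-\gamma S^k), \tag{8}$$

*and, for $k\ge1$,*

$$\|\mathbf e^k\|\le\gamma k\epsilon_kR+\gamma\sum_{l=1}^{k-1}\binom{l+1}2\epsilon_l\|\Delta^2\mathbf a^{k-l}\|. \tag{9}$$

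*Proof:* Put $h_{k,l}=\beta_l\cdots\beta_{k-1}\in(0,1]$. Unrolling (4) gives

$$\mathbf v^{l+1}=\Phi_{l+1,0}\mathbf a^0+\sum_{j=1}^l(l-j+1)\Phi_{l+1,j}\Delta^2\mathbf a^j,$$

together with $\mathbf y^k=\sum_{l<k}h_{k,l}\Phi_{k,l+1}\mathbf v^{l+1}$ and $\mathbf m^k=\sum_{l<k}h_{k,l}\mathbf x^l$.

Substitute $\operatorname{diag}(w^k)^{-1}\Phi_{k,j}=\Pi+E_{k,j}$, and use $\mathbf a^l=\mathbf a^0+\sum_{j=1}^l(l-j+1)\Delta^2\mathbf a^j$. The terms without $E_{k,j}$ add up to

$$\tilde{\mathbf z}^k=\mathbf z^0-\gamma\sum_{l<k}h_{k,l}S^l,$$

which satisfies (8). The remainder is

$$\mathbf e^k=\gamma\sum_{l<k}h_{k,l}\Big(E_{k,0}\mathbf a^0+\sum_{j=1}^l(l-j+1)E_{k,j}\Delta^2\mathbf a^j\Big).$$

Since $E_{k,0}\mathbf 1=0$, we may replace $\mathbf a^0$ here by $(I-\Pi)\mathbf a^0$. Summing over $l$ gives (9). ∎

Recursion (8) contains an exact value of $S$, taken at a nearby point. To measure the displacement, call positive weights $\mu_k$ *admissible* if $\mu_1\le2$, $\mu_{k+1}\le\frac32\mu_k$ for $k\ge1$, and

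$$\sum_{l\ge1}l\mu_l\epsilon_l\le\kappa,\qquad \sum_{l\ge1}\binom{l+1}2\epsilon_l\sup_{j\ge1}\frac{\mu_{j+l}}{\mu_j}\le\frac\kappa4. \tag{10}$$

The weights $\sqrt{k+1}$ and $k+1$ are admissible, since the supremum is at most $(l+2)/2$. If $\epsilon_l$ decays geometrically, so are the weights $\vartheta^k$ for $\vartheta>1$ close to $1$, because (10) is strict at $\vartheta=1$.

For a horizon $K$ and a sequence $b$, write

$$[b]=\Big(\sum_{k=0}^K\mu_k^2\|b^k\|^2\Big)^{1/2}.$$

If $b^0=0$, delaying $b$ by one step multiplies this norm by at most $\frac32$. Thus $[\Delta b]\le\frac52[b]$.

**Lemma 3 (Network error and dissipation).** *For all admissible weights and all $K$,*

$$[\mathbf e]\le\tfrac1{150}\big(R+[\Delta^2\tilde{\mathbf z}]+[D]\big). \tag{11}$$

*Also, $Q_k=\langle\Delta S^k,\Delta\tilde{\mathbf z}^k\rangle-\frac\gamma2\|\Delta S^k\|^2$ satisfies*

$$Q_k\ge\tfrac1{20}(D^k)^2-\tfrac{25}4\|\Delta\mathbf e^k\|^2,\qquad\text{and}\qquad \tfrac{25}4[\Delta\mathbf e]^2\le40[\mathbf e]^2. \tag{12}$$

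*Proof:* Minkowski's inequality, (9), and (10) give $[\mathbf e]\le\gamma\kappa(R+\frac14[\Delta^2\mathbf a])$. By (7),

$$[\Delta^2\mathbf a]\le[\Delta^2\tilde{\mathbf z}]+\tfrac{25}4[\mathbf e]+5[D].$$

Substituting and using $\gamma\kappa\le1/200$ yields (11).

By (6), $Q_k\ge(\frac1{10}-\frac\gamma2)(D^k)^2-D^k\|\Delta\mathbf e^k\|$. The last product is at most $\frac1{25}(D^k)^2+\frac{25}4\|\Delta\mathbf e^k\|^2$. This and $[\Delta\mathbf e]\le\frac52[\mathbf e]$ prove (12). ∎

### B. Convergence and Convergence Rates of Plain PG-CAST

**Theorem 1.** *Let $\beta_k=1$.*

*(i) The sequence $\mathbf z^k$ converges to a point of $\mathcal Z$. Hence all agents converge to the same solution of (1).*

*(ii) For all $k$, $\|S^k\|^2\le\dfrac{3R^2}{\gamma(k+1)}$. Moreover, $\|S^k\|^2=o(1/k)$.*

*(iii) Suppose $\epsilon_l$ decays geometrically and $\operatorname{dist}(\mathbf z^k,\mathcal Z)\le H\|S^k\|$ for some $H$ and all $k$. Then the convergence is R-linear. The error bound holds whenever all $s_i$ and $r_i$ are piecewise linear-quadratic.*

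Part (iii) covers the compressed sensing and quadratic programming problems of [1].

*Proof:* For $\mathbf z^*\in\mathcal Z$, expand (8) and apply (6) and $2\langle S^k,\mathbf e^k\rangle\le\frac14\|S^k\|^2+4\|\mathbf e^k\|^2$. This gives

$$\|\tilde{\mathbf z}^{k+1}-\mathbf z^*\|^2\le\|\tilde{\mathbf z}^k-\mathbf z^*\|^2-\tfrac\gamma2\|S^k\|^2+4\gamma\|\mathbf e^k\|^2. \tag{13}$$

Next, $\Delta^2\tilde{\mathbf z}^1=-\gamma S^0$ and $\Delta^2\tilde{\mathbf z}^k=-\gamma\Delta S^{k-1}$ for $k\ge2$. Since $\|S^0\|\le2R$, we have $[\Delta^2\tilde{\mathbf z}]\le4\gamma R+\frac32\gamma[D]$. Thus (11) implies

$$[\mathbf e]\le\tfrac1{100}(R+[D]). \tag{14}$$

Parts (i) and (ii): Take $\mu_k=\sqrt{k+1}$. Here $Q_k=\frac\gamma2(\|S^{k-1}\|^2-\|S^k\|^2)$, so

$$\tfrac\gamma2(K+1)\|S^K\|^2+\sum_{k=1}^K(k+1)Q_k=\tfrac\gamma2\Big(\|S^0\|^2+\sum_{k<K}\|S^k\|^2\Big). \tag{15}$$

By (13), with $\mathbf z^*$ nearest to $\mathbf z^0$, the right side is at most $(1+2\gamma)R^2+4\gamma[\mathbf e]^2$. By (14), $41[\mathbf e]^2\le(R^2+[D]^2)/100$. Inserting (12) therefore gives

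$$\tfrac\gamma2(K+1)\|S^K\|^2+\tfrac1{25}[D]^2\le1.02R^2.$$

This proves the bound in (ii). It also bounds $[D]$ and $[\mathbf e]$ uniformly in $K$.

Now (13) shows that $\sum_k\|S^k\|^2<\infty$ and that $\|\tilde{\mathbf z}^k-\mathbf z^*\|$ converges for every $\mathbf z^*\in\mathcal Z$. Since $\mathbf e^k\to0$ and $S^k\to0$, every cluster point lies in $\mathcal Z$. Taking a cluster point as $\mathbf z^*$ proves (i).

The negative parts of $(k+1)Q_k$ are summable by (12), so (15) shows that $(K+1)\|S^K\|^2$ converges. Its limit is zero because $\sum_k\|S^k\|^2<\infty$.

Part (iii): Take admissible weights $\vartheta^k$. From $D^k\le5\gamma\|S^{k-1}\|+5\|\Delta\mathbf e^k\|$ and (14), we get $[\mathbf e]\le(R+[S])/80$.

Put $d^k=\operatorname{dist}(\tilde{\mathbf z}^k,\mathcal Z)$. Use (13) with $\mathbf z^*$ nearest to $\tilde{\mathbf z}^k$, multiply by $\vartheta^{2k}$, and sum:

$$\tfrac\gamma2[S]^2\le R^2+(1-\vartheta^{-2})[d]^2+4\gamma[\mathbf e]^2.$$

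Since $[d]\le H[S]+[\mathbf e]$, this bounds $[S]$ uniformly in $K$ when $\vartheta$ is close to $1$. Hence $S^k$ and $\mathbf e^k$ are $O(\vartheta^{-k})$, and (8) gives linear convergence.

For piecewise linear-quadratic data, $S$ is piecewise affine. Such a map satisfies the error bound wherever $\|S\|$ is sufficiently small [19]. This covers all but finitely many iterates, and we enlarge $H$ for the rest. ∎

### C. Convergence Rate of Anchored PG-CAST

**Theorem 2.** *Let $\beta_k=(k+1)/(k+2)$. For every $k$,*

$$\|(I-\Pi)\mathbf x^k\|^2+\alpha^2\|\Pi\mathbf g^k\|^2\le\frac{9R^2}{\gamma^2(k+1)^2}.$$

*Moreover, $\mathbf z^k$ converges to the point of $\mathcal Z$ nearest to $\mathbf z^0$. In particular, the limit does not depend on the sequence of networks.*

*Proof:* Take $\mu_k=k+1$, and put

$$\mathbf p^k=\tilde{\mathbf z}^k-\mathbf z^0,\qquad \nu_k=\gamma(k+1)\|S^k\|,\qquad N=\max_{k\le K}\nu_k.$$

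For $k\ge1$, recursion (8) has the two forms

$$k\Delta\tilde{\mathbf z}^k=-\mathbf p^k-k\gamma S^{k-1},\qquad (k+1)\Delta\tilde{\mathbf z}^k=-\mathbf p^{k-1}-k\gamma S^{k-1}. \tag{16}$$

We first bound the network error. Since $(k+1)\mathbf p^k=-\gamma\sum_{j<k}(j+1)S^j$, we have $\|\mathbf p^k\|\le kN/(k+1)$ for $k\le K$. By (16), $\Delta^2\tilde{\mathbf z}^1=-\gamma S^0/2$, and for $k\ge2$,

$$\Delta^2\tilde{\mathbf z}^k=-\gamma\Delta S^{k-1}+\frac{\gamma S^{k-1}}{k+1}+\frac{2\mathbf p^{k-1}}{k^2-1}.$$

Thus $(k+1)\|\Delta^2\tilde{\mathbf z}^k+\gamma\Delta S^{k-1}\|\le3N/k$ for $1\le k\le K$, and $[\Delta^2\tilde{\mathbf z}]\le\frac32\gamma[D]+4N$. By (11), $[\mathbf e]\le(R+3N+[D])/100$. Hence

$$41[\mathbf e]^2\le\tfrac1{100}\big((R+3N)^2+[D]^2\big). \tag{17}$$

Next consider the Halpern potential [15], [16]

$$\mathcal L_k=\tfrac\gamma2k(k+1)\|S^k\|^2+(k+1)\langle S^k,\mathbf p^k\rangle.$$

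Pair the first identity in (16) with $(k+1)S^k$, pair the second with $kS^{k-1}$, and subtract. Expanding $\|\Delta S^k\|^2$ gives $\mathcal L_{k-1}-\mathcal L_k=k(k+1)Q_k$. Since $\mathcal L_0=0$, (12) yields

$$\mathcal L_K\le-\tfrac1{40}[D]^2+40[\mathbf e]^2.$$

For a lower bound, write $\mathbf p^K=(\mathbf z^K-\mathbf z^*)+(\mathbf z^*-\mathbf z^0)-\mathbf e^K$, with $\mathbf z^*\in\mathcal Z$ nearest to $\mathbf z^0$. By (6),

$$\mathcal L_K\ge\tfrac12(K+1)(\gamma K+1)\|S^K\|^2-(K+1)R\|S^K\|-\|S^K\|[\mathbf e].$$

Using $\|S^K\|[\mathbf e]\le\frac14\|S^K\|^2+[\mathbf e]^2$, we obtain $\gamma\mathcal L_K\ge\frac12\nu_K^2-R\nu_K-\gamma[\mathbf e]^2$. The two bounds and (17) give

$$\tfrac12\nu_K^2-R\nu_K+\tfrac\gamma{100}[D]^2\le\tfrac\gamma{100}(R+3N)^2. \tag{18}$$

At any $K$ with $\nu_K=N$, this implies $N^2-2RN\le10^{-4}(R+3N)^2$. Therefore $N\le2R+(R+3N)/100$, and $N\le3R$. Every running maximum is attained at such an index, so the rate follows from (3).

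By (18) and (17), $[\mathbf e]$ is bounded uniformly in $K$. The map $I-\gamma S$ is nonexpansive by (6). By Wittmann's theorem [20], the sequence

$$\hat{\mathbf z}^0=\mathbf z^0,\qquad \hat{\mathbf z}^{k+1}=\tfrac1{k+2}\mathbf z^0+\tfrac{k+1}{k+2}(I-\gamma S)(\hat{\mathbf z}^k)$$

converges to the fixed point nearest to $\mathbf z^0$. Comparing it with (8) gives

$$(k+1)\|\tilde{\mathbf z}^k-\hat{\mathbf z}^k\|\le2\gamma\sum_{j<k}(j+1)\|\mathbf e^j\|=O(\sqrt k).$$

Since $\mathbf e^k\to0$, the sequence $\mathbf z^k$ has the same limit. ∎

**Remark 1 (Objective values).** Let $\mathbf x^*,\mathbf g^*$ correspond to a point of $\mathcal Z$. Convexity gives

$$\langle\mathbf g^*,(I-\Pi)\mathbf x^k\rangle\le\mathbf f(\mathbf x^k)-\mathbf f(\mathbf x^*)\le\langle\mathbf g^k,(I-\Pi)\mathbf x^k\rangle+\langle\Pi\mathbf g^k,\mathbf x^k-\mathbf x^*\rangle.$$

The iterates are bounded, so the last-iterate objective error in Theorem 2 is $O(1/k)$.

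**Corollary 1.** *Suppose the network has mixing time $\tau$. Run anchored PG-CAST with $\gamma=1/200$ and batches of $4\tau$ rounds. It reaches $\|S\|\le\varepsilon$ within $2400\tau R/\varepsilon$ rounds, using at most $1+600R/\varepsilon$ gradient and proximal evaluations per agent.*

*Proof:* The batched network has $\epsilon_l\le16^{-l}$, so $\kappa=1$. Apply Theorem 2. ∎

## IV. Lower Bounds

Our algorithms need one piece of network information, through either $\gamma$ or the batch length. We now show what this information is needed for. Static doubly stochastic weights $A_k=W$ suffice.

### A. Linear Methods and a Feasibility Problem

A *linear method* starts from the zero matrix and stores any number of $n\times p$ matrices. Between rounds it may, finitely often, form real linear combinations of them and apply $\nabla\mathbf s$ or proximal maps of $\mathbf r$. In one round it may multiply any number of them by $W$. Its output is a stored matrix.

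The instructions and coefficients may vary with time and depend on $n$, $\tau$, and the horizon. They may not depend on $W$ or on the problem instance. With zero initialization and preassigned parameters, this class includes the methods of [1]–[3], gradient tracking, inner consensus loops, and PG-CAST, for which $w^k=\mathbf 1$ here.

Identify $\mathbb R^4$ with $\mathbb C^2$. Put $\chi_j=\mathrm e^{2\pi\mathrm ij/n}$ and $x^*=(1,0)$. For $t\in[0,\frac12]$, let $s_j=0$ and let $r_j$ be the indicator function of

$$C_j=x^*+\mathbb C\,\big(\sqrt{1-t},\ \sqrt t\,\chi_j\big). \tag{19}$$

Define

$$\operatorname{err}(\mathbf x)^2=\frac1n\Big(\|(I-\Pi)\mathbf x\|^2+\sum_j\operatorname{dist}(x_{(j)},C_j)^2\Big).$$

For the outputs of PG-CAST, $\operatorname{err}\le\|S\|/\sqrt n$. Let $\mathcal E_k$ be the supremum over $t$ of a method's error after $k$ rounds **on the complete graph** $W=\Pi$.

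**Lemma 4 (Polynomial representation).** *For every linear method and every $k$, there is a polynomial*

$$F(\omega,t)=\sum_{l=0}^k(1-\omega)^lF_l(t),\qquad \deg F_l\le l,\qquad F(\omega,0)=1, \tag{20}$$

*such that, whenever $W\chi=\omega\chi$, the output after $k$ rounds satisfies*

$$\operatorname{err}(\mathbf x)\ge\tfrac12\sqrt t\,|F(\omega,t)|,\qquad |F(\omega,t)|\le\sqrt2\,\|x_{(j)}-x^*\|\quad\text{for all }j.$$

*Proof:* Represent by $(c,d)\in\mathbb C^2$ the matrix with rows $\big(c-td,\ \sqrt{t(1-t)}\,d\chi_j\big)$. Projection onto the sets $C_j$ and multiplication by $W$ act, respectively, as

$$(c,d)\mapsto(c,\ c-1),\qquad (c,d)\mapsto\big(c-t(1-\omega)d,\ \omega d\big).$$

After $k$ rounds, $c$ and $d$ are therefore polynomials of total degree at most $k$ in $1-\omega$ and $t(1-\omega)$. Also, $c$ vanishes at $t=0$. Take $F=1-c$. The inequalities follow from

$$\operatorname{err}^2=t(1-t)|d|^2+t|d+F|^2,\qquad \|x_{(j)}-x^*\|^2=(1-t)|F|^2+t|d+F|^2.\ ∎$$

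**Remark 2 (Ordinary tracking fails).** On (19), consider

$$\mathbf v^{k+1}=W(\mathbf v^k+\Delta\mathbf a^k),\qquad \mathbf z^{k+1}=\mathbf z^k+\gamma(\mathbf v^{k+1}-\mathbf x^k).$$

After translating $x^*$ to zero, this recursion has a solution proportional to $(1+\sigma)^k$ whenever

$$(1-t)\sigma(\sigma+\gamma b)+t(\sigma+\gamma)(\sigma+\gamma-\gamma b)=0,\qquad b=\frac{\omega\sigma}{\sigma+1-\omega}.$$

As $t\to0$, two roots are $\sigma=\pm\mathrm i\gamma\sqrt t\,\big(1+\frac{\gamma\omega}{1-\omega}\big)^{-1/2}+O(t)$. If $\omega$ is not real, one has positive real part. Thus for all $\alpha,\gamma>0$, some instance has an exponentially growing mode.

### B. A Polynomial Inequality

Let $\mathcal D\subset\mathbb C$ be compact. Let $\varphi$ map the closed unit disc continuously into $\mathcal D$, be holomorphic inside, and satisfy $\varphi(0)=0$. Let $\psi\ge0$ be a continuous function such that every polynomial $P$ of degree at most $k$ satisfies

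$$\max_{|1-\omega|\le\varrho}|P(\omega)|\le\mathrm e^{k\psi(\varrho)}\max_{\mathcal D}|P|\qquad(\varrho\ge0). \tag{21}$$

For $0<\eta\le\frac14$, set $q=1-2\eta$ and

$$I_\eta=\frac1{2\pi}\int_{-\pi}^{\pi}\psi\big(\mathrm e^2|1-\varphi(\mathrm e^{\mathrm i\theta})|\big)\,\mathcal P_q(\theta)\,d\theta,\qquad \mathcal P_q(\theta)=\frac{1-q^2}{|1-q\mathrm e^{\mathrm i\theta}|^2}.$$

**Lemma 5.** *Let $k\ge1$. Suppose $F$ has the form (20) and $|F|\le\Gamma$ on $\mathcal D\times[0,\frac12]$. Then $M=\max_{0\le t\le1/2}\sqrt{2t}\,|F(0,t)|$ satisfies*

$$\frac1{\mathrm eM}\le\frac{\ln(6k\Gamma)}\eta+kI_\eta.$$

The idea is that $F$ varies slowly in $t$ when $\omega$ is near $1$, that is, when the network mixes slowly. An analytic disc transfers this property to $\omega=0$.

*Proof:* Put $t(\xi)=\frac12\sin^2\xi$. Because $\deg F_l\le l$, the function $F(1-\lambda\mathrm e^{2\mathrm i\xi},t(\xi))$ is a polynomial in $\mathrm e^{2\mathrm i\xi}$ for every $\lambda\in\mathbb C$. By (21), its modulus is at most $\Gamma\mathrm e^{k\psi(|\lambda|)}$ for real $\xi$. The maximum principle extends this bound to $\operatorname{Im}\xi\ge0$.

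Choosing $\lambda=(1-\omega)\mathrm e^{-2\mathrm i\xi}$ bounds $F(\omega,t(\xi))$ on the line $\operatorname{Im}\xi=1$. For $\omega\in\mathcal D$, the three-lines theorem then gives

$$\ln|F(\omega,t(\xi))|\le\ln\Gamma+k\,\psi(\mathrm e^2|1-\omega|)\operatorname{Im}\xi,\qquad 0\le\operatorname{Im}\xi\le1. \tag{22}$$

For real $\xi_0$, consider the analytic disc

$$\omega=\varphi(\zeta),\qquad \xi=\xi_0+\mathrm i\eta\,\frac{1+q\zeta}{1-q\zeta},\qquad |\zeta|\le1.$$

On its boundary, $\operatorname{Im}\xi=\eta\mathcal P_q(\theta)\le1$. Subharmonicity of $\ln|F|$ along the disc and (22) imply

$$\ln|F(0,t(\xi_0+\mathrm i\eta))|\le\ln\Gamma+k\eta I_\eta. \tag{23}$$

Finally, $g(\xi)=\sin\xi\cdot F(0,t(\xi))$ is an odd trigonometric polynomial of degree at most $3k$. It has $g'(0)=1$ and $\max_{\mathbb R}|g|=M$. Bernstein's inequality gives $M\ge1/(3k)$.

By (23), $|g|\le2\Gamma\mathrm e^{k\eta I_\eta}\le M\mathrm e^{\ell}$ on $|\operatorname{Im}\xi|=\eta$, where $\ell=\ln(6k\Gamma)+k\eta I_\eta>1$. The three-lines theorem gives $|g|\le\mathrm eM$ for $|\operatorname{Im}\xi|\le\eta/\ell$. Cauchy's estimate yields $1\le\mathrm eM\ell/\eta$. ∎

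### C. The Cost of Stability on Directed Networks

**Theorem 3.** *Let $\tau\ge4$, $n\ge3\sqrt\tau$, $k\ge16$, and $\Gamma\ge1$. Suppose that after $k$ rounds a linear method leaves each agent within distance $\Gamma$ of $x^*$, for every instance (19) and every positive doubly stochastic $W$ with $\|W-\Pi\|_2\le1-1/\tau$. Then its error on the complete graph satisfies*

$$\mathcal E_k\ge\frac1{300}\min\Big\{\frac\tau k,\ \frac1{\sqrt k\,\ln(9k\Gamma)}\Big\}.$$

*Proof:* Take $W=(1-1/\tau)C+\Pi/\tau$ with $C$ stochastic and circulant. The eigenvalue of $C$ on $\chi$ can be any point in the convex hull of the $n$th roots of unity. Since $\cos(\pi/n)\ge1-1/\tau$, the resulting eigenvalues $\omega$ cover the disc $\mathcal D$ of radius $\rho=1-2/\tau$ about $0$.

By Lemma 4, $|F|\le\sqrt2\,\Gamma$ on $\mathcal D\times[0,\frac12]$, and $M\le3\mathcal E_k$. Outside $\mathcal D$, a polynomial of degree at most $k$ grows by at most the factor $(|\omega|/\rho)^k$. So we may take $\psi(\varrho)=\varrho+4/\tau$ and $\varphi(\zeta)=\rho\zeta$.

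For $q\ge\frac12$ we have $|1-\mathrm e^{\mathrm i\theta}|\,\mathcal P_q(\theta)\le\min\{2,\ 4\pi\eta/|\theta|\}$. The mean of this function is at most $4\eta\ln(2/\eta)$. Since $|1-\rho\mathrm e^{\mathrm i\theta}|\le2/\tau+|1-\mathrm e^{\mathrm i\theta}|$,

$$I_\eta\le19/\tau+30\eta\ln(2/\eta).$$

Lemma 5 with $\eta=k^{-1/2}$ now gives

$$\frac1{3\mathrm e\,\mathcal E_k}\le\frac{19k}\tau+16\sqrt k\,\ln(9k\Gamma),$$

which implies the claim. ∎

On (19) with $\mathbf z^0=0$ we have $R\le3\sqrt n$. The method of Corollary 1 therefore has error $O(\tau/k)$ on all these networks, and the proof of Theorem 2 bounds its $\Gamma$ by an absolute constant. So Theorem 3 is sharp up to a constant once $\sqrt k\ge\tau\ln(9k\Gamma)$.

**Corollary 2 (Methods without network information).**

*(i) Let $n=3$. Suppose the outputs of a linear method stay bounded for each positive doubly stochastic $W$ and each instance (19). The bound may depend on both. Then $k\mathcal E_k\to\infty$.*

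*(ii) For every sequence $\Lambda_k\to\infty$, there is a linear method with no network parameter whose residual after $k$ rounds is $\|S\|=O(\Lambda_kR/k)$, for every positive doubly stochastic $W$, under Assumptions 2 and 3.*

*Proof:* Part (i): Let $\mathcal D$ be the triangle spanned by the cube roots of unity, and let $F^{(k)}$ be the polynomial for round $k$. Each interior point of $\mathcal D$ is the eigenvalue on $\chi$ of a positive stochastic circulant matrix. Hence $\sup_k|F^{(k)}|$ is finite almost everywhere on the convex body $\mathcal D\times[0,\frac12]\subset\mathbb R^3$. For each $\delta\in(0,1)$, it is therefore bounded on a subset of relative volume at least $1-\delta$.

We use the multivariate Remez inequality [21]. For a real polynomial of degree at most $m$, its maximum modulus on the body is at most its supremum on such a subset times

$$T_m\Big(\frac{1+\delta^{1/3}}{1-\delta^{1/3}}\Big),$$

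where $T_m$ is the Chebyshev polynomial. Apply this to the real and imaginary parts of $F^{(k)}$ with $m=2k$. Since $\delta$ is arbitrary, the maximum $\Gamma_k$ of $|F^{(k)}|$ on the body satisfies $\ln\Gamma_k=o(k)$.

The map $\varphi(\zeta)=1-(1-\zeta)^{1/3}$ takes the unit disc into $\mathcal D$, because $|\arg(1-\varphi)|\le\pi/6$ and $|1-\varphi|<\frac32$. Since $[0,1]\subset\mathcal D$, the Bernstein–Walsh growth bound for an interval gives (21) with $\psi(\varrho)=2\sqrt\varrho$.

Lemma 5 now yields $\limsup_k(3\mathrm e\,k\mathcal E_k)^{-1}\le I_\eta$. As $\eta\to0$, the Poisson kernel concentrates at $\theta=0$, where $\varphi=1$. Thus $I_\eta\to0$.

Part (ii): Restart anchored PG-CAST from zero at rounds $2^j$, with $\gamma=1/200$. Choose batch lengths $b_j\to\infty$ such that $b_j\le\inf_{k\ge2^j}\Lambda_k$ for large $j$. Output the result of the last completed run.

On any fixed network, the batched value of $\kappa$ equals $1$ for all large $j$. Theorem 2 then bounds the residual of run $j$ by $600Rb_j/2^j$. This output is used only while $k<2^{j+2}$. ∎

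Both lower bounds use nonreal eigenvalues. For symmetric weights, the accelerated rate needs no knowledge of the mixing time [3].

## V. Conclusion

Private nonsmooth terms can be handled exactly, with fixed steps and a single loop, on time-varying directed networks. Anchoring gives a last-iterate squared residual of $O(1/k^2)$. For linear methods, this rate requires information about the network, and stability up to mixing time $\tau$ costs a factor of order $\tau$ in rounds even on the complete graph.

The lower bounds do not cover methods that measure the network and adapt to it. The upper bounds assume a common clock and exact gradients, and their constants have not been optimized or tested numerically. Stochastic gradients and operation without a common clock remain open.

## References

[1] W. Shi, Q. Ling, G. Wu, and W. Yin, "A proximal gradient algorithm for decentralized composite optimization," *IEEE Trans. Signal Process.*, 2015.

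[2] Z. Li, W. Shi, and M. Yan, "A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates," arXiv:1704.07807.

[3] Y. Pu, M. K. Tam, and L. Timms, "A fast proximal-gradient algorithm for decentralised optimisation," arXiv:2611.13521, 2026.

[4] S. A. Alghunaim, E. K. Ryu, K. Yuan, and A. H. Sayed, "Decentralized proximal gradient algorithms with linear convergence rates," arXiv:1909.06479.

[5] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Trans. Autom. Control*, 2015.

[6] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, 2017.

[7] G. Scutari and Y. Sun, "Distributed nonconvex constrained optimization over time-varying digraphs," *Math. Program.*, 2019.

[8] J. Zeng, T. He, and M. Wang, "A fast proximal gradient algorithm for decentralized composite optimization over directed networks," arXiv:1609.03784.

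[9] C. H. J. Pang, "A dual ascent algorithm for asynchronous distributed optimization with unreliable directed communications," preprint, 2018.

[10] N. S. Aybat and E. Y. Hamedani, "A primal-dual method for conic constrained distributed optimization problems," *NeurIPS*, 2016.

[11] D. Kovalev, E. Borodich, A. Gasnikov, and D. Feoktistov, "Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks," *NeurIPS*, 2024.

[12] D. Davis and W. Yin, "A three-operator splitting scheme and its optimization applications," *Set-Valued Var. Anal.*, 2017.

[13] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," *FOCS*, 2003.

[14] M. Zhu and S. Martínez, "Discrete-time dynamic average consensus," *Automatica*, 2010.

[15] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optim. Lett.*, 2021.

[16] J. Diakonikolas, "Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities," *COLT*, 2020.

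[17] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, "Perturbed iterate analysis for asynchronous stochastic optimization," *SIAM J. Optim.*, 2017.

[18] Y. Arjevani and O. Shamir, "On the iteration complexity of oblivious first-order optimization algorithms," *ICML*, 2016.

[19] S. M. Robinson, "Some continuity properties of polyhedral multifunctions," *Math. Program. Study*, 1981.

[20] R. Wittmann, "Approximation of fixed points of nonexpansive mappings," *Arch. Math.*, 1992.

[21] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR-Izv.*, 1973.
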